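# On the Optimal Dimension-Free Complexity of Trilevel Hierarchical Generalized Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider three nested generalized variational inequalities whose mappings are maximal monotone and bounded on a compact convex set. Under a Hölder-type error bound of order $\mathcal M\in(0,1]$ on the bottom level, Lampariello, Sagratella and Sasso showed that $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ subgradient steps bring the three Minty gaps below $\delta$. We lower this to $\mathcal O(\delta^{-4/\mathcal M})$, so that the best case passes from $\mathcal O(\delta^{-8})$ to $\mathcal O(\delta^{-4})$. We also prove that no deterministic or randomized oracle method has a smaller exponent when the dimension is unrestricted. More generally, if the bottom level has a known, possibly non-Hölderian, modulus of metric subregularity $\mu$, the optimal dimension-free complexity is $\delta^{-4}\mu(\delta^2)^{-2}$, up to constant factors inside and outside $\mu$. The earlier exponent $4(1+\mathcal M)/\mathcal M$ turns out to be the optimal one under the weaker Stampacchia error bound. No error bound is imposed on the middle or top level.

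**Keywords:** Generalized variational inequality; trilevel problem; Tikhonov method; metric subregularity; oracle complexity; lower bounds.

## 1 Introduction

A monotone Generalized Variational Inequality (GVI) may have many solutions. A second GVI, posed on the solution set of the first, can be used to select among them, and a third can refine the selection. In the resulting trilevel problem only the bottom feasible set is available explicitly. We ask how many evaluations of the three mappings are needed to solve all levels to a tolerance $\delta$, measured by Minty gap functions.

With two levels, regularized subgradient methods need $\mathcal O(\delta^{-4})$ iterations [8, 9], and regularized extragradient methods need $\mathcal O(\delta^{-2})$ for Lipschitz mappings [14]; see [1, 5, 6] for later developments. Deeper hierarchies of minimization problems are studied in [3] and, under strong convexity assumptions, in [15]. The work closest to ours is that of Lampariello, Sagratella and Sasso [10]. They treat three maximal monotone mappings, assume the error bound (1) below at the bottom level, and obtain complexity $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$. We know of no better guarantee for this problem, and of no lower bound beyond the order $\delta^{-2}$ inherited from single-level and simple bilevel minimization [11, 18].

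We determine the dimension-free complexity in the setting of [10]. The bounds are expressed through a modulus $\mu$ of metric subregularity of the bottom level. Every problem has such a modulus, and the method is assumed to know one. Theorem 6 gives an upper bound of order $\delta^{-4}\mu(\delta^2)^{-2}$. Theorem 10 matches it, up to absolute constants inside and outside $\mu$, for all randomized oracle methods. The lower bound is for small tolerances, high dimension, and moduli not exceeding one sixth of the norm bound on the bottom mapping. The main special cases are as follows.

| Bottom level | Bound in [10] | This paper |
|---|---|---|
| Condition (1), $\mathcal M=1$ | $\mathcal O(\delta^{-8})$ | $\Theta(\delta^{-4})$ |
| Condition (1), order $\mathcal M$ | $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ | $\Theta(\delta^{-4/\mathcal M})$ |
| Stampacchia error bound, order $\mathcal M$ | not covered | $\Theta(\delta^{-4(1+\mathcal M)/\mathcal M})$ |
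| Affine monotone mapping on a polytope | not covered in general | $\mathcal O(\delta^{-8})$ |

Several ingredients come from earlier work. The regularized mapping and the subgradient iteration are those of [10], with different parameters. Using lower-level growth to absorb a regularization term is the idea behind exact and Hölderian penalization of bilevel problems [1, 4, 7, 14, 16]. We apply it through a resolvent argument of Brøndsted–Rockafellar type, as in [2]. The lower bound uses the maximum-of-affine-functions construction of Nemirovski and Yudin [11] with random directions, as in [17]. Its main new element is a middle-level mapping that turns an uncertainty of order $\delta^2$ about the bottom solution set into an error of order $\delta$ in one of the two upper gaps.

Section 2 fixes the problem and the method. Section 3 bounds the three gaps in terms of the gap of one regularized GVI, and Section 4 derives the upper complexity bounds. Section 5 proves the lower bound. Section 6 specializes both to the error bounds discussed in [10].

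## 2 Problem Definition

For $A:\mathbb R^n\rightrightarrows\mathbb R^n$ and $C\subseteq\mathbb R^n$, let
$$\operatorname{SOL}(A,C)\triangleq\{y\in C:\ \exists a\in A(y) \text{ with } a^\top(v-y)\ge0\ \ \forall v\in C\}.$$
Given $F,G,T:\mathbb R^n\rightrightarrows\mathbb R^n$ and $Y\subseteq\mathbb R^n$, set
$$S_1\triangleq\operatorname{SOL}(F,Y),\qquad S_2\triangleq\operatorname{SOL}(G,S_1),\qquad S_3\triangleq\operatorname{SOL}(T,S_2).$$
The trilevel GVI asks for a point of $S_3$. The following conditions are in force throughout.

**Assumption 1.**

- *The set $Y$ is nonempty, compact and convex, with diameter at most $D>0$.*
- *The mappings $F,G,T$ are maximal monotone. On $Y$, their values are nonempty and bounded in norm by positive constants $\overline F,\overline G,\overline T$, respectively.*

By Proposition 13 in Appendix A, the sets $S_1,S_2,S_3$ are nonempty, compact and convex. The analysis in [10] also requires constants $\beta>0$ and $\mathcal M\in(0,1]$ such that
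$$\operatorname{dist}(y,S_1)\le\beta\big(f^\top(y-v)\big)^{\mathcal M}\qquad\forall y\in Y,\ f\in F(y),\ v\in S_1. \tag{1}$$
We use the following notion instead, where $N_Y$ is the normal cone mapping of $Y$.

**Definition 2.** *A nondecreasing function $\mu:(0,\infty)\to(0,\infty)$ is a* modulus *for the bottom level if*
$$\|\xi\|\ge\mu\big(\operatorname{dist}(y,S_1)\big)\qquad\forall y\in Y\setminus S_1,\ \xi\in F(y)+N_Y(y). \tag{2}$$

Proposition 11 shows that a modulus always exists, and that (1) gives the modulus $\beta^{-1/\mathcal M}\omega^{1/\mathcal M-1}$. If $\mu$ is a modulus, so is $\min\{\mu,\overline F\}$.

Following [10], we combine the levels into the monotone mapping
$$H\triangleq F+\eta\,(G+\zeta T),\qquad \eta,\zeta>0.$$
The parameters stay constant during a run. We write $P_C$ for the Euclidean projection onto $C$.

> **Algorithm 1: Averaged Subgradient Method with Constant Parameters**
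>
> **Data:** $k\in\mathbb N$; $\gamma,\eta,\zeta>0$; $y_1\in Y$
>
> **for** $j=1,\dots,k$ **do** choose $h_j\in H(y_j)$ and set $y_{j+1}\leftarrow P_Y(y_j-\gamma h_j)$;
>
> **return** $z_k\leftarrow\frac1k\sum_{j=1}^k y_j$.

## 3 Approximation Bounds for the Three Levels

The Minty gap function of $A$ on $C$ is
$$\Gamma^{A,C}(z)\triangleq\sup\{a^\top(z-v):\ v\in C,\ a\in A(v)\}.$$
We use the same accuracy measures as [10], namely
$$\Gamma_1\triangleq\Gamma^{F,Y},\qquad\Gamma_2\triangleq\Gamma^{G,S_1},\qquad\Gamma_3\triangleq\Gamma^{T,S_2}.$$
Three applications of Proposition 13(a) show that a point $z\in Y$ lies in $S_3$ exactly when $\Gamma_i(z)\le0$ for $i=1,2,3$.

The only property of Algorithm 1 that we need is the following classical estimate.

**Proposition 3.** *Let $L\ge\overline F+\eta(\overline G+\zeta\overline T)$. Then*
$$\Gamma^{H,Y}(z_k)\le\frac{D^2}{2\gamma k}+\frac{\gamma L^2}{2}.$$

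*Proof.* Take $v\in Y$ and $h\in H(v)$. Since $H$ is monotone and $P_Y$ is nonexpansive,
$$2\gamma h^\top(y_j-v)\le2\gamma h_j^\top(y_j-v)\le\|y_j-v\|^2-\|y_{j+1}-v\|^2+\gamma^2L^2.$$
Sum over $j$ and divide by $2\gamma k$. □

In inequality (8) of [10], the regularization term is bounded by a multiple of $\eta D$. Our gain comes from testing the gap at a point close to $z$, so that $D$ is replaced by a small distance.

**Theorem 4.** *Let $\mu$ be a modulus, and let $z\in Y$ satisfy $\Gamma^{H,Y}(z)\le r$. Suppose that $\omega>0$ satisfies*
$$3\eta(\overline G+\zeta\overline T)\le\mu(\omega),\qquad 3r\le\omega\,\mu(\omega). \tag{3}$$
*Then $\operatorname{dist}(z,S_1)\le2\omega$.*

*Proof.* Put $\lambda=\omega/\mu(\omega)$. By Proposition 13(b), there are $\hat z\in Y$, $f\in F(\hat z)$ and $\nu\in N_Y(\hat z)$ with $f+\nu=(z-\hat z)/\lambda$. Let $x=\|z-\hat z\|/\omega$. Since $\nu^\top(z-\hat z)\le0$,
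$$f^\top(z-\hat z)\ge\|z-\hat z\|^2/\lambda=\omega\mu(\omega)\,x^2.$$
Testing $\Gamma^{H,Y}(z)\le r$ at $\hat z$ and using (3), we also have
$$f^\top(z-\hat z)\le r+\eta(\overline G+\zeta\overline T)\|z-\hat z\|\le\omega\mu(\omega)\,\frac{1+x}{3}.$$
Hence $3x^2\le1+x$, which forces $x<1$. It follows that $\|z-\hat z\|<\omega$ and $\|f+\nu\|=x\mu(\omega)<\mu(\omega)$. As $\mu$ is nondecreasing, (2) gives $\operatorname{dist}(\hat z,S_1)<\omega$. The triangle inequality completes the proof. □

**Theorem 5.** *Under the hypotheses of Theorem 4,*
$$\Gamma_1(z)\le2\overline F\omega,\qquad\Gamma_2(z)\le\frac r\eta+\zeta\overline TD,\qquad\Gamma_3(z)\le\frac1\zeta\Big(\frac r\eta+2\overline G\omega\Big). \tag{4}$$

*Proof.* Let $\bar z=P_{S_1}(z)$, so that $\|z-\bar z\|\le2\omega$. The function $\Gamma_1$ is $\overline F$-Lipschitz and $\Gamma_1(\bar z)\le0$. This proves the first bound.

For $v\in S_1$, some $f\in F(v)$ satisfies $f^\top(z-v)\ge0$. Testing $\Gamma^{H,Y}(z)\le r$ with this $f$ gives
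$$(g+\zeta t)^\top(z-v)\le r/\eta\qquad\forall v\in S_1,\ g\in G(v),\ t\in T(v). \tag{5}$$
The second bound follows because $|t^\top(z-v)|\le\overline TD$.

For $v\in S_2$, some $g\in G(v)$ satisfies $g^\top(\bar z-v)\ge0$. Then $g^\top(z-v)\ge g^\top(z-\bar z)\ge-2\overline G\omega$. Using this $g$ in (5) proves the third bound. □

## 4 Convergence and Upper Complexity Bounds

We allow separate tolerances $\delta_2,\delta_3>0$ for the middle and top levels. They enter the complexity only through
$$\varpi\triangleq\frac{\delta_2\,\delta_3}{\overline G\,\overline T\,D}.$$

**Theorem 6.** *Let $\mu\le\overline F$ be a modulus, and let $\delta_2\le\overline GD$ and $\delta_3\le\overline TD$. Run Algorithm 1 with*
$$k=\left\lceil\Big(\frac{32\,\overline FD}{\varpi\,\mu(\varpi/8)}\Big)^{2}\right\rceil,\qquad\gamma=\frac{3D}{4\overline F\sqrt k},\qquad\eta=\frac{\mu(\varpi/8)}{6\overline G},\qquad\zeta=\frac{\delta_2}{2\overline TD}.$$
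*Then*
$$\operatorname{dist}(z_k,S_1)\le\varpi/4,\qquad\Gamma_1(z_k)\le\overline F\varpi/4,\qquad\Gamma_2(z_k)\le\delta_2,\qquad\Gamma_3(z_k)\le\delta_3.$$

*Proof.* Let $\omega=\varpi/8$. Since $\zeta\overline T\le\overline G/2$, the first condition in (3) holds, and Proposition 3 applies with $L=4\overline F/3$. It gives
$$\Gamma^{H,Y}(z_k)\le\frac{4\overline FD}{3\sqrt k}\le\frac{\omega\mu(\omega)}3\triangleq r.$$
Thus (3) holds, and $r/\eta=2\overline G\omega$. Theorems 4 and 5 give the first two claims, together with
$$\Gamma_2(z_k)\le\frac{\delta_2\delta_3}{4\overline TD}+\frac{\delta_2}2\le\delta_2,\qquad\Gamma_3(z_k)\le\frac{4\overline G\omega}{\zeta}=\delta_3.\qquad\square$$

In particular, take $\delta_2=\delta_3=\delta\le D\min\{\overline G,\overline T,4\overline G\,\overline T/\overline F\}$. Then all three gaps are at most $\delta$, which is the stopping criterion of [10].

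For power moduli, the tolerance need not be fixed in advance.

**Theorem 7.** *Suppose that $\mu(\omega)=\kappa\omega^\alpha$ is a modulus, where $\kappa>0$ and $\alpha\ge0$. Fix $\bar\gamma,\bar\eta,\bar\zeta>0$, and if $\alpha=0$ require $3\bar\eta(\overline G+\bar\zeta\,\overline T)\le\kappa$. For each $k$, run Algorithm 1 with*
$$\gamma=\bar\gamma k^{-\frac12},\qquad\eta=\bar\eta k^{-\frac{\alpha}{2(1+\alpha)}},\qquad\zeta=\bar\zeta k^{-\frac1{4(1+\alpha)}}.$$
*Then*
$$\Gamma_1(z_k)\le Ck^{-\frac1{2(1+\alpha)}},\qquad\max\{\Gamma_2(z_k),\Gamma_3(z_k)\}\le Ck^{-\frac1{4(1+\alpha)}},$$
*where $C$ depends only on $D,\overline F,\overline G,\overline T,\kappa,\alpha,\bar\gamma,\bar\eta,\bar\zeta$. Every limit point of $\{z_k\}$ belongs to $S_3$.*

*Proof.* Put $e=1/(2(1+\alpha))$, $K=\overline G+\bar\zeta\,\overline T$ and $\bar r=D^2/(2\bar\gamma)+\bar\gamma(\overline F+\bar\eta K)^2/2$. Proposition 3 gives $\Gamma^{H,Y}(z_k)\le r\triangleq\bar rk^{-1/2}$.

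Choose $\bar\omega$ so large that $3\bar\eta K\le\kappa\bar\omega^\alpha$ and $3\bar r\le\kappa\bar\omega^{1+\alpha}$. For $\alpha=0$, the first inequality holds by hypothesis. Then (3) holds with $\omega=\bar\omega k^{-e}$. Moreover, $r/\eta=(\bar r/\bar\eta)k^{-e}$ and $\zeta=\bar\zeta k^{-e/2}$, so (4) gives the stated rates. By continuity, all three gaps are nonpositive at any limit point. □

Running the method successively with $k=1,2,4,\dots$ removes the need for a horizon, since the last completed run always accounts for at least a quarter of all iterations performed. The resulting complexity is $\mathcal O(\delta^{-4(1+\alpha)})$.

Under (1) we have $\alpha=1/\mathcal M-1$. The choices become $\eta=\bar\eta k^{-(1-\mathcal M)/2}$ and $\zeta=\bar\zeta k^{-\mathcal M/4}$, and the complexity is
$$\mathcal O\big(\delta^{-4/\mathcal M}\big).$$
For $\mathcal M<1$, only $\mathcal M$ must be known, as in [10]. For $\mathcal M=1$, the constant $\bar\eta$ must lie below a threshold involving $\beta$. If that threshold is unknown, any exponent above $4$ is still attained, because $\beta^{-1}(\omega/D)^\alpha$ is then a modulus for every $\alpha>0$.

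## 5 Lower Complexity Bounds

An *oracle method* knows $Y$ and all constants of the problem class, including the modulus. It chooses points $y\in Y$ adaptively, and each call returns the entire sets $F(y)$, $G(y)$ and $T(y)$. Its decision rules are arbitrary measurable maps and may be randomized. It finally returns a point $z\in Y$. We say that it *fails* if
$$\Gamma_2(z)>\delta_2\quad\text{or}\quad\Gamma_3(z)>\delta_3.$$

We now construct a family of hard instances. Fix $0<\delta_2\le\delta_3\le1/40$ and $\theta\in(0,1]$, and set
$$\Delta=2\delta_3,\quad\sigma=\frac{2\delta_2}{\delta_3},\quad\varepsilon=\sigma\Delta^2=8\delta_2\delta_3,\quad c=\theta\varepsilon,\quad N=\Big\lfloor\frac1{8c^2}\Big\rfloor,\quad\rho=\frac{c}{2(N+1)}. \tag{6}$$
These choices give $\Delta\le1/20$, $\sigma\le2$, $\rho\le c\le\varepsilon\le1/200$ and $2\rho\le\Delta^2$. Take an integer $m\ge N+10(N+1)^2/\rho^2$ and let
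$$Y=\{y=(s,\tau,u)\in[0,1]\times[0,1]\times\mathbb R^m:\ \|u\|\le1\}.$$
An instance is determined by orthonormal vectors $a_1,\dots,a_{N+1}\in\mathbb R^m$. We write $w=a_{N+1}$ and $x_+=\max\{x,0\}$.

*Bottom level.* Let $c_j=2c-2\rho j$, so that $2c>c_1>\dots>c_{N+1}=c$. Define
$$\ell_j(u)=a_j^\top u+c_j\quad(j\le N),\qquad\ell_{N+1}(u)=c\,(1+2w^\top u),\qquad\ell=\max_{j\le N+1}\ell_j,$$
$$q(y)=\Big(\sum_{j\le N}(a_j^\top u-\rho)_+^2\Big)^{1/2},\qquad p(y)=\big(\ell(u)-\theta\tau\big)_+ .$$
Set $\varphi=q+p$ and $F=\partial\varphi$.

*Middle and top levels.* For $x\in\mathbb R$, define
$$\chi(x)=(x-\rho)_+-2\Delta(-x-\rho)_+,\qquad\psi(x)=(x-\rho)_+-4\Delta^2(-x-\rho)_+,$$
and set
$$G(y)=\Big(\sigma\big(s-\Delta-2\chi(w^\top u)\big),\ \ 1,\ \ \sigma\psi(w^\top u)\,w\Big),\qquad T(y)=(1,0,0).$$

The functions $\ell_1,\dots,\ell_N$ keep a method inside the slab $|w^\top u|<\rho$ for $N$ calls. On one side of the slab lies a point of $S_2$ with $s=0$, so the top level requires $s$ to be small. On the other side lies a point of $S_1$ that certifies a large middle-level gap whenever $s$ is small.

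**Proposition 8.** *Each of these instances satisfies Assumption 1 with $D=\overline F=3$ and $\overline G=\overline T=5$. Moreover, $S_1=\{y\in Y:\varphi(y)=0\}$. For $y\in Y$ and $d=\operatorname{dist}(y,S_1)$,*
$$d\le q(y)+\min\{p(y)/\theta,\,3\varepsilon\},\qquad\text{and hence}\qquad\varphi(y)\ge\max\{\theta d,\ d-3\varepsilon\}. \tag{7}$$

*Proof.* The diameter of $Y$ is $\sqrt6$. The functions $q$ and $p$ are convex, with Lipschitz constants at most $1$ and $\sqrt2$. Hence $F$ is maximal monotone and bounded by $3$. Since $\varphi\ge0$ and $\varphi(0,1,0)=0$, the set $S_1=\arg\min_Y\varphi$ is the zero set of $\varphi$ in $Y$.

We have $\psi'=(\chi')^2$ except at $\pm\rho$. The Cauchy–Schwarz inequality therefore gives
$$(\chi(x)-\chi(\tilde x))^2\le(\psi(x)-\psi(\tilde x))(x-\tilde x).$$
Taking $x=w^\top u$ and $\tilde x=w^\top\tilde u$, we obtain
$$(G(y)-G(\tilde y))^\top(y-\tilde y)\ge\sigma\big[(s-\tilde s)-(\chi(x)-\chi(\tilde x))\big]^2\ge0.$$
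Thus $G$ is monotone and continuous, hence maximal monotone. On $Y$ we have $\|G\|^2\le4(2+\Delta)^2+1+4<25$. The mapping $T$ is constant, with norm $1$.

To prove (7), let $u'=u-\sum_{j\le N}(a_j^\top u-\rho)_+a_j$. Then
$$\|u'\|\le\|u\|,\qquad\|u-u'\|=q(y),\qquad a_j^\top u'\le\rho\ \ (j\le N),\qquad\ell(u')\le\min\{\ell(u),3c\}.$$
Let $\tau'=\max\{\tau,\ell(u')/\theta\}$. Then $\tau'\le\max\{\tau,3\varepsilon\}\le1$, so $(s,\tau',u')\in S_1$. Also $\tau'-\tau\le\min\{p(y)/\theta,3\varepsilon\}$. This proves the first inequality in (7), and the second follows because $\theta\le1$. □

**Proposition 9.** *For every oracle method making at most $N$ calls, there is an instance of the family on which it fails with probability at least $9/10$.*

*Proof.* By Lemma 14 in Appendix B, there is an instance on which the output $z=(s,\tau,u)$ satisfies $|w^\top u|<\rho$ with probability at least $9/10$. We show that every such $z$ is a failure.

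*The top-level gap.* Let
$$y^*=(0,0,u^*),\qquad u^*=-\sum_{j\le N}c_ja_j-\tfrac12w.$$
We have $\|u^*\|^2\le4Nc^2+\frac14\le1$, $q(y^*)=0$, and $\ell_j(u^*)=0$ for all $j$. Hence $y^*\in S_1$. Since $w^\top u^*=-\frac12$,
$$G(y^*)=\big(\sigma\Delta(1-4\rho),\ 1,\ -2\varepsilon(1-2\rho)w\big).$$
Every $\tilde y=(\tilde s,\tilde\tau,\tilde u)\in S_1$ satisfies $\tilde\tau\ge0$ and $\theta\tilde\tau\ge\ell_{N+1}(\tilde u)$, so $\tilde\tau\ge\varepsilon(1+2w^\top\tilde u)_+$. Therefore
$$G(y^*)^\top(\tilde y-y^*)=\sigma\Delta(1-4\rho)\tilde s+\tilde\tau-\varepsilon(1-2\rho)(1+2w^\top\tilde u)\ge0.$$
Thus $y^*\in S_2$, and $\Gamma_3(z)\ge T(y^*)^\top(z-y^*)=s$. If $s>\delta_3$, then $z$ is a failure.

*The middle-level gap.* Suppose instead that $s\le\delta_3=\Delta/2$. The point $v=(1,3\varepsilon,w)$ has $q(v)=0$ and $\ell(w)=3c$, so $v\in S_1$. Moreover,
$$G(v)=\big(-\sigma(1+\Delta-2\rho),\ 1,\ \sigma(1-\rho)w\big).$$
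Using $\tau\ge0$, $w^\top u>-\rho$, $\varepsilon=\sigma\Delta^2$, $2\rho\le\Delta^2$ and $\Delta\le1/20$, we get
$$\begin{aligned}
\Gamma_2(z)\ge G(v)^\top(z-v)&=\sigma(1+\Delta-2\rho)(1-s)+\tau-3\varepsilon+\sigma(1-\rho)(w^\top u-1)\\
&\ge\sigma\big[\Delta-2\rho-(1+\Delta)s-3\Delta^2\big]\\
&\ge\frac{\sigma\Delta}{2}(1-9\Delta)>\frac{\sigma\Delta}4=\delta_2.\qquad\square
\end{aligned}$$

Choosing $\theta$ according to the modulus gives the counterpart of Theorem 6.

**Theorem 10.** *Let $D,\overline F,\overline G,\overline T>0$, let $\mu:(0,\infty)\to(0,\overline F/6]$ be nondecreasing, and let*
$$0<\delta_2/\overline G\le\delta_3/\overline T\le D/600.$$
*In every sufficiently large dimension, the following holds. For every oracle method making at most*
$$\Big(\frac{\overline FD}{16000\,\varpi\,\mu(3600\,\varpi)}\Big)^2 \tag{8}$$
*calls, there is an instance satisfying Assumption 1, with modulus $\mu$, on which the method fails with probability at least $9/10$. In this instance $F$ is a convex subdifferential, $G$ is single-valued and Lipschitz, and $T$ is constant.*

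*Proof.* For $b_0,\dots,b_3>0$, replace $Y,F,G,T$ by $b_0Y$, $b_1F(\cdot/b_0)$, $b_2G(\cdot/b_0)$, $b_3T(\cdot/b_0)$. This multiplies $\Gamma_i$ by $b_0b_i$ and turns $\mu$ into $b_1\mu(\cdot/b_0)$. With the tolerances scaled accordingly, the hypotheses and the quantity (8) are unchanged.

We may therefore assume $D=\overline F=3$ and $\overline G=\overline T=5$. Then $\mu\le\frac12$, $\delta_2\le\delta_3\le1/40$ and $\varepsilon=600\varpi$. Use the construction with $\theta=\mu(6\varepsilon)$.

Let $y\in Y\setminus S_1$ and $d=\operatorname{dist}(y,S_1)$. Let $\xi=f+\nu$ with $f\in F(y)$ and $\nu\in N_Y(y)$. By convexity of $\varphi$,
$$\varphi(y)\le f^\top\big(y-P_{S_1}(y)\big)\le\xi^\top\big(y-P_{S_1}(y)\big)\le\|\xi\|\,d.$$
If $d\le6\varepsilon$, then (7) gives $\|\xi\|\ge\theta\ge\mu(d)$. If $d>6\varepsilon$, it gives $\|\xi\|\ge\frac12\ge\mu(d)$. So $\mu$ is a modulus for every instance of the family.

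Finally, (8) equals $81/(16000\,\varpi\theta)^2$, which is at most $1/(8\theta^2\varepsilon^2)$. The method thus makes at most $N$ calls, and Proposition 9 applies. □

## 6 On error bounds for the bottom-level GVI and the exponents they yield

Besides (1), the discussion in [10] includes the Stampacchia error bound of order $\mathcal M\in(0,1]$:
$$\Big(\frac{\operatorname{dist}(y,S_1)}{\beta}\Big)^{1/\mathcal M}\le\Theta^{F,Y}(y)\triangleq\max_{v\in Y}\min_{f\in F(y)}f^\top(y-v)\qquad\forall y\in Y. \tag{9}$$
By [10, Theorems 10 and 11], this is the weakest of the five conditions compared there, and it is strictly weaker than (1).

**Proposition 11.** *The following statements hold.*

*(a) A modulus always exists.*

*(b) Under (1), $\mu(\omega)=\beta^{-1/\mathcal M}\omega^{1/\mathcal M-1}$ is a modulus.*

*(c) Under (9), $\mu(\omega)=D^{-1}\beta^{-1/\mathcal M}\omega^{1/\mathcal M}$ is a modulus.*

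*(d) If $F$ is affine and $Y$ is a polytope, then $\mu(\omega)=\kappa\omega$ is a modulus for some $\kappa>0$.*

*Proof.* If $y\in Y$, $f\in F(y)$ and $\xi\in f+N_Y(y)$, then
$$f^\top(y-v)\le\|\xi\|\,\|y-v\|\qquad\forall v\in Y. \tag{10}$$
Taking $v=P_{S_1}(y)$ proves (b). Bounding $\|y-v\|$ by $D$ proves (c).

For (a), let $\mu(\omega)$ be the smaller of $\overline F$ and
$$\inf\{\|\xi\|:\ y\in Y,\ \operatorname{dist}(y,S_1)\ge\omega,\ \xi\in F(y)+N_Y(y)\}.$$
This function is nondecreasing and satisfies (2). By (10) and monotonicity, $\Gamma_1(y)\le D\|\xi\|$. The function $\Gamma_1$ is continuous and positive on the compact set $\{y\in Y:\operatorname{dist}(y,S_1)\ge\omega\}$. Hence $\mu(\omega)>0$.

For (d), the graph of $(F+N_Y)^{-1}$ is a finite union of polyhedra, and such mappings are locally upper Lipschitz [12]. So there are $b,b'>0$ with $\operatorname{dist}(y,S_1)\le b\|\xi\|$ whenever $\xi\in F(y)+N_Y(y)$ and $\|\xi\|\le b'$. Take $\kappa=\min\{1/b,\,b'/D\}$. □

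We can now identify the optimal exponents for (1) and (9).

**Theorem 12.** *Let $\mathcal M\in(0,1]$.*

*(i) Under (1), Algorithm 1 with the parameters of Theorem 7 brings all three gaps below $\delta$ in $\mathcal O(\delta^{-4/\mathcal M})$ iterations. Under (9), it does so in $\mathcal O(\delta^{-4(1+\mathcal M)/\mathcal M})$ iterations. The constants do not depend on the dimension.*

*(ii) Let $D=\overline F=3$, $\overline G=\overline T=5$, $\beta\ge3$ and $\delta_2=\delta_3=\delta\le1/40$. Put $Q=(\beta/(48\delta^2))^{2/\mathcal M}$. In every sufficiently large dimension, each oracle method making at most $Q$ calls fails with probability at least $9/10$ on some instance satisfying (1). The same holds for (9), with $Q/(8192\,\delta^4)$ in place of $Q$.*

*Proof.* Part (i) follows from Theorem 7 and Proposition 11, with $\alpha=1/\mathcal M-1$ and $\alpha=1/\mathcal M$, respectively.

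For (ii), we use the instances of Section 5, where now $6\varepsilon=48\delta^2$. Let $y=(s,\tau,u)\in Y$ and $d=\operatorname{dist}(y,S_1)$. By convexity,
$$f^\top(y-v)\ge\varphi(y)\quad\forall f\in F(y),\ v\in S_1,\qquad\text{and so}\qquad\Theta^{F,Y}(y)\ge\varphi(y). \tag{11}$$
Since $d<3\le\beta$, we have $(d/\beta)^{1/\mathcal M}\le d/2$. If $d\ge6\varepsilon$, then (7) gives $\varphi(y)\ge d/2$. Both (1) and (9) then hold at $y$, whatever the value of $\theta$. It remains to treat $d<6\varepsilon$.

*Condition (1).* Take $\theta=\beta^{-1/\mathcal M}(6\varepsilon)^{1/\mathcal M-1}\le1$. Then $\varphi(y)\ge\theta d\ge(d/\beta)^{1/\mathcal M}$, and (11) gives (1). With this choice, $N=\lfloor9Q/2\rfloor$.

*Condition (9).* Take $\theta=4(6\varepsilon/\beta)^{1/\mathcal M}\le1$. There are three cases.

- If $p(y)=0$, then (7) and (11) give $\Theta^{F,Y}(y)\ge q(y)\ge d$.
- If $p(y)>0$ and $\tau\le\frac12$, every $f\in F(y)$ has $\tau$-component $-\theta$. Choosing $v=(s,1,u)$ gives $\Theta^{F,Y}(y)\ge\theta/2$.
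- If $p(y)>0$ and $\tau>\frac12$, then $\theta/2<\ell(u)\le3c+q(y)$. Hence $\Theta^{F,Y}(y)\ge q(y)\ge\theta(\frac12-3\varepsilon)\ge\theta/4$.

Both $d$ and $\theta/4$ are at least $(d/\beta)^{1/\mathcal M}$, so (9) holds. With this choice, $N=\lfloor Q/(8192\,\delta^4)\rfloor$.

In both cases, Proposition 9 completes the proof. □

For $\alpha=1/\mathcal M$, the parameter exponents in Theorem 7 are those selected in [10, (12)]. That tuning is therefore the right one for the larger class (9), while (1) permits a larger weight $\eta$.

Proposition 11(d) and Theorem 7 give $\mathcal O(\delta^{-8})$ for every affine monotone bottom level on a polytope, with a constant depending on $\kappa$. This includes all zero-sum matrix games. Condition (1) can fail for such problems at every order. For example, $F(y)=(y_2,-y_1)$ on $[-1,1]^2$ has $S_1=\{0\}$ and $F(y)^\top y\equiv0$.

The Minty error bound and the weak sharpness condition of [14] imply (9) and (1), respectively [10, Theorem 10]. They inherit the corresponding upper bounds, but we do not claim matching lower bounds for these two subclasses. Nor do we claim that Theorem 6 is optimal in a fixed dimension, or when $\delta_3/\overline T$ is much smaller than $\delta_2/\overline G$.

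## A Properties of Generalized Variational Inequalities

**Proposition 13.** *Let $C$ be nonempty, compact and convex. Let $A$ be maximal monotone, with values on $C$ that are nonempty and bounded in norm by $\overline A$.*

*(a) The function $\Gamma^{A,C}$ is $\overline A$-Lipschitz. The set $\operatorname{SOL}(A,C)$ is nonempty, compact and convex, and it equals $\{y\in C:\Gamma^{A,C}(y)\le0\}$.*

*(b) For all $z\in\mathbb R^n$ and $\lambda>0$, there is $\hat z\in C$ with $(z-\hat z)/\lambda\in A(\hat z)+N_C(\hat z)$.*

*Proof.* We use standard facts from [13, Chapter 12]. A maximal monotone mapping has a nonempty bounded value only at interior points of its domain, and it is locally bounded at such points. Hence $C\subseteq\operatorname{int}\operatorname{dom}A$, and (a) is contained in [10, Propositions 15, 16 and 18]. By the sum theorem, $A+N_C$ is maximal monotone. By Minty's theorem, $I+\lambda(A+N_C)$ is then surjective, which is (b). □

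## B Technical Results

The next lemma adapts the random-direction argument of [17] to the instances of Section 5.

**Lemma 14.** *For every oracle method making at most $N$ calls, there are orthonormal vectors $a_1,\dots,a_{N+1}$ for which the output $(s,\tau,u)$ satisfies $|a_{N+1}^\top u|<\rho$ with probability at least $9/10$.*

*Proof.* Draw $(a_1,\dots,a_{N+1})$ uniformly among orthonormal families. It suffices to prove the probability bound for each deterministic method. Averaging over the internal randomness of a randomized method then yields a fixed family with the required property.

We may assume that the method makes exactly $N$ calls. We also extend its rules, with values in $Y$, to answer sequences that no instance produces.

For $i\le N$, define $\varphi_i$ like $\varphi$, keeping only the indices $j\le i$ in $\ell$ and $q$. Let $G_0(y)=(\sigma(s-\Delta),1,0)$. Consider an auxiliary run in which the $i$-th query $y_i=(s_i,\tau_i,u_i)$ is answered by
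$$\big(\partial\varphi_i(y_i),\ G_0(y_i),\ T(y_i)\big).$$
Let $y_{N+1}$ be the output of this run.

For each $i\le N+1$, the point $y_i$ depends only on $a_1,\dots,a_{i-1}$. Given these vectors, each $a_j$ with $j\ge i$ is uniform on the unit sphere of a subspace of dimension $m-i+1\ge m-N$. Since $\|u_i\|\le1$, we get $\mathbb E[(a_j^\top u_i)^2]\le1/(m-N)$. By Markov's inequality and a union bound, the event
$$\mathcal E=\{|a_j^\top u_i|<\rho\ \text{ for all }1\le i\le j\le N+1\}$$
has probability at least $1-(N+1)^2/(\rho^2(m-N))\ge9/10$.

On $\mathcal E$, for $i\le N$ and $j>i$, we have
$$\ell_j(u_i)<c_j+\rho\le c_i-\rho<\ell_i(u_i),$$
where $2c\le1$ is used when $j=N+1$. The terms of $q$ with index $j>i$ vanish near $y_i$, and so do $\chi(w^\top u)$ and $\psi(w^\top u)$. Thus $\varphi=\varphi_i$ and $G=G_0$ on a neighborhood of $y_i$.

Every auxiliary answer is therefore the true answer. By induction on $i$, the true and auxiliary runs coincide on $\mathcal E$. Their common output satisfies $|a_{N+1}^\top u_{N+1}|<\rho$. □
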